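# Optimal Dynamic Regret for Smooth Non-Convex Costs via Uniclass Prediction with an Arbitrary Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Salas (2023) reduces dynamic regret minimization to predicting the minimizers of the costs under a user-selected uniclass loss, and asks whether this approach can handle non-convex costs. We solve the resulting prediction problem for every loss. Each round has up to $k$ acceptable targets in an arbitrary metric space, and the loss $\ell$ is any nondecreasing function of the distance to the nearest target. We give a randomized strategy whose total loss is $O(\log 2k)$ times the $\ell$-variation of the best path through the targets, with distances dilated by an absolute constant. The bound depends on neither the horizon nor the dimension, and it extends to paths of local minimizers. As a consequence, we determine the minimax dynamic regret of $L$-smooth non-convex costs on $\mathbb R^n$. If each cost has at most $k\le\infty$ minimizers, and some path through them has 2-variation at most $V$, the minimax regret is $\Theta(LV\min\{\log 2k,\ n\log(1+T/n)\})$.

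## 1 Introduction

In online optimization, a learner picks an action $x_t\in\mathcal X$ on each round $t$, then observes a cost function $f_t$ and pays $f_t(x_t)$. In a changing environment, a natural measure of performance is the worst-case dynamic regret

$$\text{D-Regret}(x_{1:T})=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T\min_{x\in\mathcal X}f_t(x).$$

For convex costs, this quantity can be bounded by the movement of the minimizers. Salas (2023) derives such bounds by treating the nearest minimizer as a target to be predicted. That paper leaves open the treatment of non-convex costs and of comparators that are not global minimizers.

A non-convex cost can have many separated minimizers, which may split, merge or vanish over time. Only one path through them may be regular, and the learner does not know which. We ask whether the learner can perform nearly as well as if that path had been identified in advance.

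For Lipschitz costs, regularity is measured by length, and algorithms for online shortest paths apply. For smooth costs, an error of size $r$ costs only $O(r^2)$, and length is the wrong measure. We show that the problem is governed by the *variation*

$$\max_{t_0<t_1<\dots<t_J}\ \sum_{j=1}^J\ell\big(d(u_{t_{j-1}},u_{t_j})\big)$$

of the path $u$, where $\ell(r)$ bounds the cost of an error of size $r$. Our results are as follows.

- **Every uniclass loss.** With $k$ minimizers per round, the regret is $O(\log 2k)$ times the variation of the best path, up to a constant dilation of distances. This holds for every nondecreasing $\ell$ and every metric space (Theorem 8 and Corollary 9).
- **Local minimizers.** The comparator may follow local minimizers. Its own dynamic regret then enters the bound with a coefficient arbitrarily close to one (Theorem 8).
- **The minimax rate for smooth costs.** We prove matching upper and lower bounds for all dimensions, horizons and numbers of minimizers, including unrestricted minimizer sets (Theorem 10).

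For example, suppose that the costs are $L$-smooth and that some path of minimizers satisfies $\|u_s-u_t\|^2\le|s-t|/T$. This path may have length $\sqrt T$, yet the regret is $O(L\log 2k)$.

As in Salas's framework, the minimizers must be available after each round. Our strategy also needs to know $\ell$ and $k$.

## 2 Related Work

### 2.1 Dynamic Regret

Zinkevich (2003) introduced bounds in terms of the path length $\mathcal P(u)=\sum_t d(u_{t-1},u_t)$. Bounds linear in the path length of the minimizers hold for smooth convex costs under additional conditions (Yang et al., 2016; Mokhtari et al., 2016). Zhang et al. (2017) refined these using the squared path length $\mathcal S(u)=\sum_t d(u_{t-1},u_t)^2$. Salas (2023) obtains bounds of both kinds without strong convexity, measuring movement by the largest displacement between projections onto consecutive minimizer sets.

Work on non-convex costs has used local notions of regret (Hazan et al., 2017), weakened forms of convexity (Gao et al., 2018), or the variation of the function values, with rates polynomial in $T$ (Héliou et al., 2020).

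### 2.2 Uniclass Prediction

Crammer et al. (2006) study the prediction of a single target under an insensitive loss. With set-valued targets, the closest problem is *set chasing*, in which a player must move into each revealed set and pays for its movement. Bubeck et al. (2019) observed that chasing algorithms yield dynamic regret bounds.

Convex sets in $\mathbb R^n$ can be chased with competitive ratio $O(n)$ (Sellke, 2020; Argue et al., 2021). For sets of $k$ points, the optimal ratio is $\Theta(k^2)$ with randomization (Bubeck et al., 2022, 2023) and $\Theta(2^k)$ without it (Coester and Tudose, 2026). This gives regret $O(k^2K\mathcal P(u))$ for $K$-Lipschitz costs. The algorithms for finite sets work on a shortest-path tree. They do not apply to the squared loss, whose variation is not a sum over rounds.

Our construction borrows several ideas. Nested exponential weights come from algorithmic chaining (Cesa-Bianchi et al., 2017); see also Ebrahimnejad and Lee (2022). Abstention comes from specialist experts (Freund et al., 1997). Telescoping logarithms of ball cardinalities across scales is due to Fakcharoenphol et al. (2004). The new ingredient is a clock, driven by the probability of abstention, that makes this telescoping valid for moving sets.

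## 3 Preliminaries

### 3.1 Notation

Throughout, $(\mathcal X,d)$ is a metric space with a given initial point $x_0$.

| Symbol | Meaning |
|---|---|
| $\mathbb B(x,r)$ | closed ball, with $\mathbb B(x,\infty)=\mathcal X$ |
| $d(x,A)$ | distance from $x$ to the set $A$ |
| $v_+$ | $\max\{v,0\}$ |
| $\mathcal F_t^*$ | set of global minimizers of $f_t$ |
| $g_t$ | excess cost $f_t-\min f_t$ |

The learner draws $x_t$ from a distribution $p_t$ determined by past observations. Our upper bounds control $\sum_t\mathbb E_{x\sim p_t}g_t(x)$ for every cost sequence.

### 3.2 Definitions

**Definition 1 (Uniclass loss).** A uniclass loss is a nondecreasing function $\ell:[0,\infty)\to[0,\infty)$ with $\ell(0)=0$. We write $\tilde\ell(r)=\ell(16r)$.

**Definition 2 (Variation).** The $\ell$-variation of a path $u=(u_0,\dots,u_T)$ is

$$\mathcal V_\ell(u)=\max_{0\le t_0<\dots<t_J\le T}\ \sum_{j=1}^J\ell\big(d(u_{t_{j-1}},u_{t_j})\big).$$

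For $\ell(r)=r^p$ we write $\mathcal V_p$, without taking a $p$-th root.

This is the classical notion of Wiener and Young. Note that $\mathcal V_1=\mathcal P$ and $\mathcal S\le\mathcal V_2\le\mathcal P^2$.

### 3.3 Assumptions

**Assumption 3 (Candidates).** After round $t$, the learner observes $f_t$ and a set $\mathcal A_t$ of at most $k$ points that includes a global minimizer of $f_t$.

**Assumption 4 (Growth).** For all $a\in\mathcal A_t$ and $x\in\mathcal X$, we have $f_t(x)\le f_t(a)+\ell(d(x,a))$.

For example, Assumption 4 holds with $\ell(r)=Lr^2/2$ if $f_t:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient and $\mathcal A_t$ consists of local minimizers.

We set $\mathcal A_0=\{x_0\}$. A *candidate path* is a path with $u_t\in\mathcal A_t$ for $0\le t\le T$.

## 4 Our Universal Strategy

### 4.1 Motivation

Two examples on the line, with $x_0=0$, show what changes when there are two minimizers. Lemma 12 realizes both with smooth costs.

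First, the nearest minimizer can be the wrong target. Let $\mathcal F_t^*=\{(-1)^t,5\}$. A learner that moves toward the nearest minimizer without passing it stays in $[-1,1]$. Its errors on any two consecutive rounds sum to at least $2$, although a single move to $5$ would have sufficed.

Second, the squared path length cannot bound the regret. Let $\mathcal F_t^*=\{-t/T,t/T\}$ for $t<T$, and let $\mathcal F_T^*$ consist of a random sign. The best path has $\mathcal S=1/T$, but every learner has expected squared error at least $1$ on the last round. This path has $\mathcal V_2=1$.

Our strategy guesses the comparator's position through a chain of increasingly accurate points. The guess at radius $r_i$ must be renewed periodically. Let $N_t(r)$ count the candidates within distance $r$ of $u_t$. A renewal at time $t$ costs about $\ln(N_t(r_{i+1})/N_t(r_i))$ in log-weight. At a common time $t$, these costs telescope to $\ln k$, however many scales there are. We therefore schedule all renewals on one clock and average over its shifts.

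The clock cannot count rounds, since this would introduce a dependence on $T$. Instead, we allow poorly performing guesses to abstain, at a price that rises with the clock. The clock advances only when abstention is sufficiently likely. The rise in price then pays for the renewals.

### 4.2 Clocked Exponential Weights

**Parameters.** Fix $\eta\in(0,1/12]$, a resolution $\lambda_0>0$ and an integer $m\ge0$. For each level $0\le i\le m$, set

$$\lambda_i=2^i\lambda_0,\qquad \theta_i=\lambda_i/\eta,\qquad r_i=\sup\{2^j:\ j\in\mathbb Z,\ \ell(8\cdot2^j)\le\eta\lambda_i\},$$

with $\sup\emptyset=0$. Let $r_{m+1}=\infty$ and $B=1+\lfloor32\eta^{-2}\ln k\rfloor$. The radii are nondecreasing, and they at least double whenever they increase. For every $r\in[0,\infty)$,

$$r\le8r_i\ \Rightarrow\ \ell(r)\le\eta\lambda_i,\qquad\qquad r>r_i\ \Rightarrow\ \tilde\ell(r)>\eta\lambda_i.\tag{1}$$

**State.** The algorithm keeps $B2^m$ *copies* of one data structure, one for each shift of the clock. At level $i\le m$, a copy stores a finite set $Z_i$, an *account* $S_i:\mathcal X\to\mathbb R$ and a *price* $c_i$. It also stores a top account $S_{m+1}$.

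Given $z\in\mathcal X$, let $\pi_i(\cdot\mid z)$ be uniform on $Z_i\cap\mathbb B(z,3r_{i+1})$. If this set is empty, or if $r_i=r_{i+1}$, let it be the point mass at $z$ instead. Define

$$\chi_i(v)=\theta_i(1-e^{-v/\theta_i}),\qquad \psi_i(v)=\begin{cases}v,&v\le0,\\ \chi_i(v),&v>0.\end{cases}$$

Starting from $\Phi_{-1}=0$, let

$$M_i(z)=-\theta_i\ln\sum_y\pi_i(y\mid z)\,e^{-(S_i(y)+\Phi_{i-1}(y))/\theta_i},\qquad \Phi_i(z)=c_i+\psi_i(M_i(z)-c_i).$$

Thus $\Phi_i$ is a soft minimum that is capped near the price:

$$\Phi_i(z)\le\min\{M_i(z),\ c_i+\theta_i\}.\tag{2}$$

The *potential* $\Psi$ is the average of $S_{m+1}(x_0)+\Phi_m(x_0)$ over all copies.

**Chains.** To draw a chain, choose a copy uniformly and set $z_{m+1}=x_0$. For $i=m,\dots,0$, given $z_{i+1}=z$, choose $z_i=y$ with probability

$$Q_i(y\mid z)=\psi_i'(M_i(z)-c_i)\ \pi_i(y\mid z)\ e^{(M_i(z)-S_i(y)-\Phi_{i-1}(y))/\theta_i}.$$

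These probabilities sum to $\psi_i'(M_i(z)-c_i)\le1$. With the remaining probability, the chain abstains and stops. A chain is *complete* if it draws $z_0$.

**Charges.** Split a cost $v\ge0$ into the layers $h_i(v)=\min\{\lambda_i,(v-\lambda_i)_+\}$, so that

$$\sum_{i=0}^m h_i(v)=\big(\min\{v,2\lambda_m\}-\lambda_0\big)_+.\tag{3}$$

On round $t$, the charge to a point $y$ at level $i$ is

$$H_{t,i}(y)=h_i\Big(\min\{g_t(a):a\in\mathcal A_t\cap\mathbb B(y,2r_i)\}\Big),\qquad \min\emptyset=\infty.$$

> **Algorithm 1: Clocked Exponential Weights for Uniclass Prediction**
>
> **Initialize:** Set the clock $\tau=0$. In each copy $\sigma\in\{1,\dots,B2^m\}$, set $Z_i=\{x_0\}$ and set all accounts and prices to zero.
>
> **For** $t=1,2,\dots$:
>
> 1. While a random chain is complete with probability less than $1-\eta$, perform a *tick*:
>    - Increase $\tau$ by one, and add $\lambda_0/4$ to every price in every copy.
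>    - In each copy $\sigma$, *restart* every level $i$ such that $B2^i$ divides $\tau+\sigma$, in increasing order of $i$. A restart adds $\Phi_i$ to $S_{i+1}$, then sets $S_i=0$, $c_i=0$ and $Z_i=\mathcal A_{t-1}$.
> 2. Draw a chain conditioned on being complete, and play $x_t=z_0$.
> 3. Observe $f_t$ and $\mathcal A_t$. In every copy, add $H_{t,i}$ to $S_i$ for $0\le i\le m$.

The levels restarted in a tick form an initial segment. A restart of level $i$ therefore makes $\Phi_i$ zero and preserves $S_{i+1}+\Phi_i$. In particular, restarts do not change $\Psi$.

Once a copy restarts level $m$, its accounts $S_0,\dots,S_m$ remain zero until Step 3, and its chains are always complete. Hence Step 1 ends within $B2^m$ ticks.

The analysis consists of three lemmas, proved in Appendices A.1–A.3.

**Lemma 5.** *Each tick increases $\Psi$ by at least $\eta\lambda_0/8$.*

**Lemma 6.** *Step 3 of round $t$ increases $\Psi$ by at least $(1-6\eta)\,\mathbb E\min\{g_t(x_t),2\lambda_m\}-\lambda_0$.*

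**Lemma 7.** *Suppose that $N$ ticks have occurred by the end of round $T$. Then every candidate path $u$ satisfies*

$$\Psi\le\sum_{t=1}^Tg_t(u_t)+8\eta^{-3}\ln(2k)\,\mathcal V_{\tilde\ell}(u)+N\eta\lambda_0/8.$$

**Theorem 8.** *Let $C=3\cdot10^4$. For every metric space, uniclass loss $\ell$, integer $k\ge1$ and $\varepsilon\in(0,1]$, there is a strategy with the following guarantee. Under Assumptions 3 and 4, for every $T$ and every candidate path $u$,*

$$\mathbb E\,\text{D-Regret}(x_{1:T})\le(1+\varepsilon)\,\text{D-Regret}(u_{1:T})+C\varepsilon^{-3}\ln(2k)\,\mathcal V_{\tilde\ell}(u).\tag{4}$$

*If $g_t\le2\lambda_m$ for all $t$, then Algorithm 1 with $\eta=\varepsilon/12$ attains (4) up to an additive $2\lambda_0T$.*

*Proof.* Initially $\Psi=0$. Sum Lemmas 5 and 6 over all ticks and rounds, and compare with Lemma 7. The terms involving $N$ cancel, leaving

$$(1-6\eta)\sum_{t=1}^T\mathbb E\min\{g_t(x_t),2\lambda_m\}\le\sum_{t=1}^Tg_t(u_t)+8\eta^{-3}\ln(2k)\,\mathcal V_{\tilde\ell}(u)+\lambda_0T.\tag{5}$$

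For $\eta=\varepsilon/12$, we have $(1-6\eta)^{-1}\le1+\varepsilon\le2$. Since $16\cdot12^3\le C$, the claim about Algorithm 1 follows.

To remove the truncation, let $p_t^{(j)}$ be the distribution played with $\lambda_0=2^{-j}$ and $m=2j$. For each history, these distributions lie in the simplex over the finite set $\mathcal A_0\cup\dots\cup\mathcal A_{t-1}$. Let $p_t$ be their limit along a fixed free ultrafilter on $\mathbb N$. This limit depends only on the history, so it defines a strategy. Passing to the limit in (5) gives (4). ∎

Algorithm 1 needs $S_i$ only on $\{x_0\}\cup Z_i\cup\dots\cup Z_m$. It therefore uses $\mathrm{poly}(k,2^m,1/\eta)$ operations per round. For bounded costs, taking $\lambda_0=1/T$ gives a polynomial-time algorithm whose additive error is $2$.

Subtracting $\text{D-Regret}(u_{1:T})$ from (4) bounds the general dynamic regret $\sum_t(\mathbb Ef_t(x_t)-f_t(u_t))$ against every candidate path. Taking $f_t(x)=\ell(d(x,\mathcal A_t))$ and $\varepsilon=1$ gives the pure prediction statement.

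**Corollary 9.** *For every uniclass loss $\ell$ and every $k$, there is a strategy such that, for all nonempty sets $\mathcal A_t$ of at most $k$ points and every candidate path $u$,*

$$\mathbb E\sum_{t=1}^T\ell\big(d(x_t,\mathcal A_t)\big)\le C\ln(2k)\,\mathcal V_{\tilde\ell}(u).$$

#### 4.2.1 Examples of Uniclass Loss Functions

Let $u$ be any candidate path of global minimizers. Theorem 8 gives the following bounds.

| Costs | $\ell(r)$ | Expected dynamic regret |
|---|---|---|
| $L$-smooth on $\mathbb R^n$ | $Lr^2/2$ | $O(L\,\mathcal V_2(u)\log2k)$ |
| also $K$-Lipschitz | $\min\{Kr,Lr^2/2\}$ | $O(\min\{K\mathcal P(u),L\mathcal V_2(u)\}\log2k)$ |
| growth of order $p>0$ | $Hr^p$ | $O(16^pH\,\mathcal V_p(u)\log2k)$ |

Corollary 9 also covers the insensitive loss $(r-\rho)_+$ of Crammer et al. (2006), as well as discontinuous losses.

The logarithm is necessary for every nonzero loss. Let $k=2^b$, and take a regular simplex of side $r$ whose vertices are $x_0$ and $k$ targets. For $b$ rounds, split the surviving targets into two halves and retain one at random. Every prediction is at distance at least $r/2$ from one of the halves. The expected total loss is therefore at least $\frac b2\ell(r/2)$, while the best path makes a single move of size $r$.

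### 4.3 Minimax Regret for Smooth Costs

Let $\mathcal X=\mathbb R^n$ and $x_0=0$. Consider all sequences $f_1,\dots,f_T$ with the following properties:

- Each $f_t$ has an $L$-Lipschitz gradient.
- Each $\mathcal F_t^*$ is nonempty and has at most $k$ points. The value $k=\infty$ imposes no restriction on its size.
- Some path with $u_0=0$ and $u_t\in\mathcal F_t^*$ has $\mathcal V_2(u)\le V$.

Let $\mathfrak R$ be the minimax expected dynamic regret of randomized learners over this class, with full-information feedback.

**Theorem 10.** *For all $n,T\ge1$, $1\le k\le\infty$ and $L,V>0$,*

$$\mathfrak R=\Theta\Big(LV\min\big\{\ln(2k),\ n\ln(1+T/n)\big\}\Big),$$

*with absolute implied constants.*

*Proof.* See Appendix A.4. ∎

In particular, the factor $\log k$ is necessary already on the real line, at horizons polynomial in $k$.

## 5 Conclusion and Future Work

The uniclass approach extends to non-convex costs once the learner competes with all paths through the minimizers. For every uniclass loss, not knowing the right path costs a factor logarithmic in the number of minimizers. For smooth costs, this yields the minimax rate.

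Two questions remain. We do not know the optimal dependence on $\varepsilon$ in (4), which would determine the best general dynamic regret against local minimizers. Also, the strategy with no additive error is obtained by a limiting argument, and it would be useful to implement it in time independent of the resolution.

## Appendix A: Proofs from Section 4

### A.1 Proof of Lemma 5

We first describe how the potential responds to a change in the accounts.

**Lemma 11.** *In every copy, add a function $H_i$ to $S_i$ for $0\le i\le m$, where $H_i\ge0$ for $i\ge1$. Draw a chain from the state before the change, and let $E$ be the event that it is complete. On $E$, define $Y_{-1}=0$ and*

$$Y_i=\chi_i\big(H_i(z_i)+Y_{i-1}\big).$$

*Off $E$, set all $Y_i=0$. Then the change in $\Psi$ is at least $\mathbb EY_m$.*

*Proof.* Fix a copy, and let $\Delta_i(z)$ be the change in $\Phi_i(z)$. The function $e^{v/\theta_i}\psi_i'(v)$ is nondecreasing. Integrating $\psi_i'$ therefore gives, for all real $v$ and $w$,

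$$\psi_i(v+w)-\psi_i(v)\ge\psi_i'(v)\chi_i(w).$$

Apply this with $v=M_i(z)-c_i$ and with $w$ equal to the change in $M_i(z)$. By the definition of $M_i$,

$$e^{-w/\theta_i}=\sum_y\frac{Q_i(y\mid z)}{\psi_i'(v)}\,e^{-(H_i(y)+\Delta_{i-1}(y))/\theta_i}.$$

Consequently,

$$\Delta_i(z)\ge\sum_yQ_i(y\mid z)\,\chi_i\big(H_i(y)+\Delta_{i-1}(y)\big).\tag{6}$$

We show by induction that $\Delta_i(z)\ge\mathbb E[Y_i\mid z_{i+1}=z]$. For $i=0$ this is (6). For $i\ge1$, the induction hypothesis, the monotonicity of $\chi_i$ and Jensen's inequality give

$$\chi_i\big(H_i(y)+\Delta_{i-1}(y)\big)\ge\mathbb E\big[\chi_i(H_i(y)+Y_{i-1})\mid z_i=y\big]\ge\mathbb E[Y_i\mid z_i=y].$$

The last step uses $\chi_i(H_i(y))\ge0$ off $E$. Substituting into (6) completes the induction. Finally, take $i=m$ and average over the copies. ∎

Now consider a tick, and write $\delta=\lambda_0/4$. Restarts preserve $\Psi$, so only the rise in prices matters.

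First add $\delta$ to every price and also to $S_0$. This adds exactly $\delta$ to every $M_i$ and $\Phi_i$, and leaves every $Q_i$ unchanged. Then restore $S_0$ by applying Lemma 11 with $H_0=-\delta$ and $H_i=0$ for $i\ge1$.

For $0<v<\theta_i$, the inequality $e^x-1\le x/(1-x)$ on $[0,1)$ gives

$$\frac1{|\chi_i(-v)|}\ge\frac1v-\frac1{\theta_i}.$$

Since $\sum_i1/\theta_i\le2/\theta_0=\eta/(2\delta)$, this can be iterated through all levels. It yields $Y_m\ge-\delta/(1-\eta/2)$ on $E$. A tick occurs only when $\Pr(E)<1-\eta$, so $\Psi$ increases by at least

$$\delta-\frac{(1-\eta)\delta}{1-\eta/2}\ge\frac{\eta\delta}2=\frac{\eta\lambda_0}8.\qquad∎$$

### A.2 Proof of Lemma 6

Consider a complete chain. We have $d(z_{j-1},z_j)\le3r_j$, and $z_{j-1}=z_j$ whenever $r_{j-1}=r_j$. Distinct radii at least double, so $d(z_0,z_i)\le6r_i$.

Any $a\in\mathcal A_t\cap\mathbb B(z_i,2r_i)$ thus lies within $8r_i$ of $z_0$. Assumption 4 and (1) give

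$$g_t(a)\ge g_t(z_0)-\eta\lambda_i.$$

Put $v=g_t(z_0)/(1+\eta)$. If $v\ge\lambda_i$, the right-hand side is at least $v$. Otherwise $h_i(v)=0$. In both cases,

$$H_{t,i}(z_i)\ge h_i(v).$$

This also holds when there is no such $a$, since the charge is then $\lambda_i$.

Apply Lemma 11 with $H_i=H_{t,i}$. By monotonicity, we may bound $Y_m$ from below by replacing $H_{t,i}(z_i)$ with $h_i(v)$ in the recursion. Let $\Sigma=\sum_ih_i(v)$.

Since $0\le\chi_i(w)\le w$ for $w\ge0$, the argument of $\chi_i$ in the new recursion lies between $0$ and $\min\{2\lambda_i,\Sigma\}$. Using $\chi_i(w)\ge w-w^2/(2\theta_i)$, we obtain

$$Y_m\ge\Sigma-\eta\sum_{i=0}^m\frac{\min\{2\lambda_i,\Sigma\}^2}{2\lambda_i}\ge(1-4\eta)\Sigma.$$

Here the terms with $2\lambda_i\le\Sigma$ and those with $2\lambda_i>\Sigma$ form two geometric series, each with sum at most $2\Sigma$.

By (3),

$$\Sigma\ge\frac{\min\{g_t(z_0),2\lambda_m\}}{1+\eta}-\lambda_0.$$

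After Step 1 we have $\Pr(E)\ge1-\eta$, and the law of $z_0$ given $E$ is the law of $x_t$. The lemma follows because $(1-\eta)(1-4\eta)/(1+\eta)\ge1-6\eta$. ∎

### A.3 Proof of Lemma 7

**The cost of a renewal.** Fix a candidate path $u$, and let $N_s(r)=|\mathcal A_s\cap\mathbb B(u_s,r)|$, which lies in $[1,k]$. Define

$$\kappa_i(s)=\begin{cases}\ln\dfrac{N_s(5r_{i+1})}{N_s(r_i)},&r_i<r_{i+1},\\[2mm]0,&r_i=r_{i+1}.\end{cases}$$

List the distinct radii as $\rho_1<\dots<\rho_q=\infty$, and put $\rho_j=\infty$ for $j>q$. Since $5\rho_{j+1}\le\rho_{j+4}$, telescoping gives

$$\sum_{i=0}^m\kappa_i(s)\le\sum_{j<q}\ln\frac{N_s(\rho_{j+4})}{N_s(\rho_j)}\le4\ln k.\tag{7}$$

Moreover, $\kappa_i(0)=0$, because $\mathcal A_0$ is a singleton.

**Phases.** Fix a copy. After round $T$, restart all its levels in increasing order; this does not change its potential. The restarts of level $i$ divide the run into *phases*. For $i\ge1$, each level-$i$ phase is partitioned into level-$(i-1)$ phases, which we call its children.

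Let $s(I)$ and $e(I)$ be the numbers of rounds completed at the start and at the end of a level-$i$ phase $I$. The phase contains the rounds $s(I)<t\le e(I)$, possibly none, and uses $Z_i=\mathcal A_{s(I)}$.

Write $\Phi_I$ for the function $\Phi_i$ just before the restart that ends $I$. At that moment $\Phi_{i-1}=0$, and

$$S_i(y)=\sum_{t\in I}H_{t,i}(y)+\sum_{I'\text{ child of }I}\Phi_{I'}(y).\tag{8}$$

The final potential of the copy is the sum of $\Phi_I(x_0)$ over the level-$m$ phases.

Call $I$ *calm* if $d(u_t,u_{s(I)})\le r_i$ for all its rounds $t$. Say that $z$ *covers* $I$ if $d(z,u_t)\le2r_{i+1}$ for all $s(I)\le t\le e(I)$. Define

$$U_I=\begin{cases}\theta_i\kappa_i(s(I))+\displaystyle\sum_{t\in I}h_i(g_t(u_t))+\sum_{I'\text{ child of }I}U_{I'},&I\text{ calm},\\[3mm]8\eta^{-2}\ln(2k)\,\lambda_i,&\text{otherwise.}\end{cases}$$

**Claim.** If $z$ covers $I$, then $\Phi_I(z)\le U_I$.

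We argue by induction on the level. A level-$i$ phase contains at most $B2^i$ ticks. By (2),

$$\Phi_I(z)\le\frac{B2^i\lambda_0}{4}+\theta_i=\lambda_i\Big(\frac B4+\frac1\eta\Big)\le8\eta^{-2}\ln(2k)\,\lambda_i.$$

This settles the case in which $I$ is not calm.

Suppose that $I$ is calm, and write $s=s(I)$. We exhibit a set $G$ with $\pi_i(G\mid z)\ge e^{-\kappa_i(s)}$ whose points lie within $2r_i$ of $u_t$ for all $s\le t\le e(I)$.

- If $r_i=r_{i+1}$, take $G=\{z\}$.
- Otherwise take $G=\mathcal A_s\cap\mathbb B(u_s,r_i)$. Since $d(z,u_s)\le2r_{i+1}$, we have
$$G\subseteq\mathcal A_s\cap\mathbb B(z,3r_{i+1})\subseteq\mathcal A_s\cap\mathbb B(u_s,5r_{i+1}).$$
This gives the bound on $\pi_i(G\mid z)$, and calmness gives the bound on distances.

Every $y\in G$ covers all children of $I$. It also satisfies $H_{t,i}(y)\le h_i(g_t(u_t))$ for $t\in I$, because $u_t\in\mathcal A_t\cap\mathbb B(y,2r_i)$. Restrict the sum defining $M_i(z)$ to $G$. Then (2), (8) and the induction hypothesis give $\Phi_I(z)\le U_I$, proving the claim.

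**Summation.** Since $r_{m+1}=\infty$, the point $x_0$ covers every level-$m$ phase. Expand the recursion for $U_I$ from these phases. Three kinds of terms arise.

1. *Costs of the comparator.* Each round belongs to one phase per level. By (3), the terms $h_i(g_t(u_t))$ sum to at most $\sum_tg_t(u_t)$.

2. *Phases that are not calm.* The expansion stops at such phases, so those that appear are disjoint in time. Each contains a round $t$ with $d(u_{s(I)},u_t)>r_i$. By (1),
$$U_I\le8\eta^{-3}\ln(2k)\,\tilde\ell\big(d(u_{s(I)},u_t)\big).$$
The intervals $(s(I),t]$ are disjoint, so these terms sum to at most $8\eta^{-3}\ln(2k)\,\mathcal V_{\tilde\ell}(u)$.

3. *Renewals.* The terms $\theta_i\kappa_i(s(I))$ are nonnegative, so we may sum them over all phases. Initial phases contribute zero. Now average over the copies, which share the same ticks. A tick that follows $s$ completed rounds starts a level-$i$ phase in exactly a fraction $1/(B2^i)$ of the copies. By (7), its average contribution is
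$$\sum_{i=0}^m\frac{\theta_i\kappa_i(s)}{B2^i}\le\frac{4\lambda_0\ln k}{\eta B}\le\frac{\eta\lambda_0}8.$$

Adding the three bounds proves the lemma. ∎

### A.4 Proof of Theorem 10

**Upper bound.** For finite $k$, apply Theorem 8 with $\mathcal A_t=\mathcal F_t^*$, $\ell(r)=Lr^2/2$ and $\varepsilon=1$. This gives $\mathfrak R=O(LV\ln2k)$.

For the other bound, note that $\|u_t\|^2\le V$ for all $t$. If $T\le n$, playing the origin gives regret at most $LVT/2\le LVn\ln(1+T/n)$.

If $T>n$, put $\rho=\sqrt{nV/T}$. Let $\mathcal A_t$ be a maximal $\rho$-separated subset of $\mathcal F_t^*\cap\mathbb B(0,\sqrt V)$. Comparing volumes gives

$$|\mathcal A_t|\le\big(1+2\sqrt{T/n}\big)^n.$$

Choose $u_t'\in\mathcal A_t$ within distance $\rho$ of $u_t$, with $u_0'=0$, and use the loss $\ell(r)=r^2\,\mathbf 1\{r>64\rho\}$.

If $\tilde\ell(\|u_s'-u_t'\|)\ne0$, then $\|u_s'-u_t'\|>4\rho$, and hence $\|u_s'-u_t'\|\le2\|u_s-u_t\|$. It follows that $\mathcal V_{\tilde\ell}(u')\le1024V$. Corollary 9 now gives

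$$\mathbb E\sum_td(x_t,\mathcal A_t)^2\le(64\rho)^2T+O\big(Vn\ln(1+T/n)\big)=O\big(Vn\ln(1+T/n)\big).$$

Since $g_t(x)\le\frac L2d(x,\mathcal A_t)^2$, the upper bound follows.

**Lower bound.** We use the regularization of Lasry and Lions (1986) to turn finite sets into smooth costs.

**Lemma 12.** *For every finite nonempty $F\subset\mathbb R^n$, there is a function $q$ with a $4$-Lipschitz gradient such that $d(x,F)^2\le q(x)\le2d(x,F)^2$ for all $x$.*

*Proof.* Let $q(x)=\sup_y\{d(y,F)^2-2\|x-y\|^2\}$. Taking $y=x$ gives the lower bound. The upper bound follows from $\sup_r\{(a+r)^2-2r^2\}=2a^2$.

The function $\varphi(y)=\|y\|^2-d(y,F)^2$ is a maximum of affine functions, hence convex. We have

$$q(x)=2\|x\|^2-\min_y\{\varphi(y)+\|y-2x\|^2\}.$$

If $P$ is the proximal map of $\varphi/2$, then $\nabla q(x)=2(2P-\mathrm{Id})(2x)$. The reflection $2P-\mathrm{Id}$ is nonexpansive, so $\nabla q$ is $4$-Lipschitz. ∎

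Fix integers $1\le b\le n$ and $J\ge1$. We construct random sets $F_t$ with the following properties:

- (a) There are at most $b\,2048^{J-1}$ rounds, and $|F_t|\le2^{bJ}$.
- (b) Some path through the sets, starting at the origin, has $\mathcal V_2\le25$.
- (c) Every learner has $\mathbb E\sum_td(x_t,F_t)^2\ge bJ/32$.

*A random curve.* By a volume argument, the unit ball contains $2^b$ points at mutual distances at least $1/2$. Call them codewords, and label them by $b$-bit strings.

Put $\rho=1/32$. For $0\le j<J$, divide $[0,1]$ into level-$j$ intervals of length $\rho^{2j}$. For each such interval $I$, let $\phi_I$ be the tent function supported on $I$ with height $\rho^j$ at its midpoint. Call $I$ *active* if $\phi_{I'}\ge8\rho^j$ throughout $I$, for every interval $I'\supset I$ of a smaller level.

For $I'$ of level $j'<j$, this inequality fails exactly at distance less than $4\rho^{j+j'}$ from an endpoint of $I'$. That distance is an integer multiple of $\rho^{2j}$. So level $j'$ excludes a fraction $8\rho^{j-j'}$ of the level-$j$ intervals. These fractions sum to at most $8/31$, and at least half of the intervals at each level are active.

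Draw an independent uniform codeword $v_I$ for each active interval, and define

$$\gamma(s)=\sum_{I\text{ active}}\phi_I(s)\,v_I.$$

The level-$j$ part has norm at most $\rho^j$ and is $2\rho^{-j}$-Lipschitz. Therefore

$$\|\gamma(s)-\gamma(s')\|\le2\sum_j\min\{\rho^j,\rho^{-j}|s-s'|\}\le5\sqrt{|s-s'|}.\tag{9}$$

*The sets.* Visit the midpoints of the active intervals in increasing order. At the midpoint $s$ of $I$, spend $b$ rounds, revealing one bit of the label of $v_I$ after each prediction. Let $F_t$ be the set of values of $\gamma(s)$ consistent with all bits revealed up to and including round $t$.

At most one tent per level is nonzero at $s$, and the number of rounds is at most $b\sum_{j<J}1024^j$. This proves (a). Since $\gamma(0)=0$, the path $u_t=\gamma(s)$ satisfies (b) by (9).

For (c), consider a round at the midpoint $s$ of a level-$j$ interval $I$. All tents of larger level vanish at $s$. Given the past, $F_t$ is equally likely to be either of two sets $F^0$ and $F^1$.

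Take a point from each set. The corresponding assignments of codewords differ at $I$. Let $I'$ be the active interval of smallest level that contains $s$ and at which they differ.

- If $I'=I$, the two points are at distance at least $\rho^j/2$.
- Otherwise, let $j''\le j$ be the next level after that of $I'$ at which an active interval contains $s$. Then $\phi_{I'}(s)\ge8\rho^{j''}$, so the distance is at least
$$4\rho^{j''}-\frac{2\rho^{j''}}{1-\rho}\ge\frac{\rho^j}2.$$

Thus $d(x,F^0)+d(x,F^1)\ge\rho^j/2$ for every $x$, and the expected squared error on this round is at least $\rho^{2j}/16$. Level $j$ has at least $b\rho^{-2j}/2$ rounds. Summing over the levels proves (c).

*From sets to costs.* Scale the sets by $\sqrt V/5$, and take $f_t=Lq_t/4$, where $q_t$ is given by Lemma 12. Fill any remaining rounds by repeating the last cost. Averaging over the codewords shows that

$$\mathfrak R\ge\frac{LV\,bJ}{3200}\qquad\text{whenever}\quad b\le n,\quad 2^{bJ}\le k,\quad b\,2048^{J-1}\le T.$$

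*Choice of parameters.* For $k\ge2$, let $a=\lfloor\log_2k\rfloor$, with $a=\infty$ if $k=\infty$. Choose

$$b=\min\{n,T,a\},\qquad J=\min\big\{\lfloor a/b\rfloor,\ 1+\lfloor\log_{2048}(T/b)\rfloor\big\}.$$

If $J=\lfloor a/b\rfloor$, then $bJ\ge a/2=\Omega(\ln2k)$. Otherwise $b=\min\{n,T\}$, and there are two cases.

- If $b=T$, then $bJ\ge T\ge n\ln(1+T/n)$.
- If $b=n$, then $2048^J>T/n$, and so $bJ\ge\frac n9\ln(1+T/n)$.

This proves the lower bound for $k\ge2$. For $k=1$, use the constant cost $\frac L2\|x-\xi\sqrt V e_1\|^2$ with a random sign $\xi$. The expected regret on the first round is at least $LV/2$. ∎
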